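\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\enorm}[1]{\Vert #1\Vert_2}
\newcommand{\rnorm}[2]{\Vert #1\Vert_2^{(#2)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The Limits of Mixed Operators]{The Limits of Mixed Operators in Gaussian Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Herman and Needell showed that a decoder built for one restricted isometry works for every nearby encoding matrix, with a relative error proportional to the mismatch. We ask whether some other decoder could tolerate a much larger set of encoders. For Gaussian encoders, and for Gaussian perturbations of a known matrix, we bound the probability of the set on which any one decoder succeeds.

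Consider an $m\times d$ Gaussian encoder with $s\ge3$, $d\ge256s$ and $s\log(d/s)\lesssim m\le d$. We show that recovering all signals from noiseless measurements with small relative error $\eps$, plus a large fixed multiple of the usual $s$-term tail, takes $\Theta(ds\log(d/s)\log(1/\eps))$ bits of information about the matrix. CoSaMP run with rounded rows attains this bound. If only exactly sparse signals must be recovered, the two logarithms add instead of multiplying, and we determine the transition between the two laws. When $m$ is of order $s\log(d/s)$, the first law is also tight under additive noise.
\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing, a signal $x\in\R^d$ with few significant entries is reconstructed from measurements $y=Ax+e$. Here $A$ is an $m\times d$ matrix and $e$ is noise. A signal is $s$-sparse if at most $s$ of its entries are nonzero. We write $x_s$ for the vector that keeps the $s$ largest entries of $x$ in magnitude, and set
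$$
t(x)=\enorm{x-x_s}+\frac{\|x-x_s\|_1}{\sqrt s},\qquad k=s\log(d/s).
$$
Throughout the paper we assume that
\begin{equation}\label{standing}
s\ge3,\qquad d\ge256s,\qquad m\le d.
\end{equation}
Logarithms are natural unless a base is shown. The letter $K$ denotes large absolute constants.

\begin{definition}
The \emph{restricted isometry constant} $\delta_s(A)$ is the least $\delta$ such that $\big|\enorm{Ax}^2-\enorm x^2\big|\le\delta\enorm x^2$ for all $s$-sparse $x$. The \emph{restricted norm} $\rnorm As$ is the maximum of $\enorm{Ax}$ over $s$-sparse unit vectors.
\end{definition}

By \cite[Prop.~3.5]{NT}, every matrix $M$ satisfies
\begin{equation}\label{tail}
\enorm{M(x-x_s)}\le\rnorm Ms\,t(x).
\end{equation}
A normalized Gaussian matrix with $Kk$ rows has small $\delta_{4s}$ with high probability. In that case both $\ell_1$-minimization \cite{CRT} and the greedy algorithm CoSaMP \cite{NT} recover every signal with error $O(t(x)+\enorm e)$.

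These guarantees assume that the decoder knows $A$. Herman and Strohmer \cite{HS} analyzed $\ell_1$-minimization when it is run with a different matrix $\Phi$, and Herman and Needell \cite{HN} did the same for CoSaMP. We use their result on these \emph{mixed operators} in the following form.

\begin{theorem}[Adapted from \cite{HN}]\label{thm:HN}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that $\delta_{4s}(\Phi)\le0.1$ and $\rnorm{A-\Phi}s\le1$. Then for all $x$ and $e$, CoSaMP run with $\Phi$ on $y=Ax+e$ returns $x^\sharp$ with
$$
\enorm{x^\sharp-x}\le C_1\rnorm{A-\Phi}s\enorm x+2C_1\big(t(x)+\enorm e\big).
$$
\end{theorem}

This form follows by treating $(A-\Phi)x$ as noise in the CoSaMP guarantee, as in \cite{HN}, and bounding it with \eqref{tail}.

Theorem~\ref{thm:HN} says that one decoder serves a whole ball of encoders. Any improvement, whether through a better algorithm, a weaker norm, or a smaller error for a given mismatch, would enlarge that set. We prove an upper bound on its Gaussian measure that holds for every decoder, regardless of running time (Theorem~\ref{thm:main}). When $m$ is of order $k$, the ball of Theorem~\ref{thm:HN} attains the bound up to a constant factor in the exponent (Theorem~\ref{thm:cosamp}).

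The bound also determines how much a decoder must know about a Gaussian encoder. Suppose that the error from noiseless measurements must be at most $\eps\enorm x+Ct(x)$ for all $x$, where $\eps\le1/256$ and $C$ exceeds an absolute constant. If $m\ge K(s+k/\log C)$, the number of bits about $A$ that are necessary and sufficient has order
\begin{equation}\label{law}
ds\left(\log\frac ds+\log\frac1\eps+\frac{\log(d/s)\,\log(1/\eps)}{\log C}\right).
\end{equation}
This is Theorem~\ref{thm:bits}. For fixed $C$ the last term dominates. It disappears when only exactly sparse signals matter.

\section{Partially Known Operators}

A decoder may have an inexact copy of the encoder because the device was calibrated imperfectly, or because the matrix was compressed to save memory. Earlier work fixes the form of this copy. Chen and Gu \cite{CG} compared the error of greedy methods under perturbations with that of an oracle, and Ding, Chen and Gu \cite{DCG} gave nearly tight support recovery conditions for orthogonal matching pursuit. Minimax lower bounds are known when the decoder sees the matrix through additive noise \cite{LW,BRT}. G\"urel et al.\ \cite{Gurel} proved upper bounds for hard thresholding with a matrix stored in low precision. We allow the decoder's information to be \emph{any} function of $A$ with a given number of bits, and we know of no earlier tight bound for sparse recovery in this setting. Memory lower bounds for regression \cite{SSV,OAI} address a different problem, in which each row arrives together with its measurement.

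\begin{definition}
A \emph{decoder} is a Borel map $\Delta:\R^m\to\R^d$. For $1\le C\le\infty$ and $\eps>0$, we say that $\Delta$ \emph{$(C,\eps)$-serves} $A$ if
\begin{equation}\label{serve}
\enorm{\Delta(Ax)-x}\le\eps\enorm x+C\,t(x)\qquad\text{for all }x\in\R^d.
\end{equation}
When $C=\infty$, this means that $\enorm{\Delta(Ax)-x}\le\eps\enorm x$ for all $s$-sparse $x$.
\end{definition}

For $\eps=0$, inequality \eqref{serve} is a form of instance optimality \cite{CDD}. The set of matrices that a decoder serves is coanalytic, and hence Lebesgue measurable.

We consider random encoders of the form
\begin{equation}\label{model}
A=A_0+\frac{\sigma}{\sqrt m}\,G.
\end{equation}
Here $\sigma>0$, the entries of $G$ are independent standard Gaussians, and $A_0$ is a known matrix whose columns have norm at most $\theta$. The case $A_0=0$, $\theta=0$, $\sigma=1$ is the usual Gaussian encoder. A small $\sigma$ describes a nominal design with random errors. Define
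$$
\eps_*=\min\Big\{1,\frac\sigma\theta\sqrt{\frac km}\Big\}
\qquad\text{and}\qquad
\Lambda(C,\lambda)=d\Big[k+\Big(s+\frac k{\log(2C)}\Big)\log\lambda\Big],
$$
with $\eps_*=1$ when $\theta=0$.

Finally, let $N$ be the least size of a list of decoders such that, with probability at least $1/2$, some member of the list $(C,\eps)$-serves $A$. We put $B(C,\eps)=\log_2N$. This is the number of bits that a decoder must be told about $A$ before the signal is chosen.

\subsection{Partially Known Operators in Arbitrary Decoders}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{standing}, and let $A$ be given by \eqref{model}. Let $1\le C\le\infty$ and $0<\eps\le\eps_*/256$. Then every decoder $\Delta$ satisfies
$$
\Prob\big\{\Delta\ (C,\eps)\text{-serves }A\big\}\le\exp\Big(-\frac{\Lambda(C,\eps_*/\eps)}{840}\Big).
$$
\end{theorem}

Since $\Lambda\ge dk>10^4$, a union bound over the list gives a lower bound on the number of bits.

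\begin{corollary}\label{cor:bits}
Under the same assumptions, $B(C,\eps)\ge\Lambda(C,\eps_*/\eps)/840$.
\end{corollary}

To prove the theorem, we test the decoder on one large spike plus sparse layers of geometrically decreasing size. Such layers were used by Do Ba, Indyk, Price and Woodruff \cite{DIPW} to bound the number of measurements. Their argument decodes a layer and subtracts its measurements, which requires knowing $A$. We instead condition on the event that $\Delta$ serves $A$, and track how far the measurement vector is from being Gaussian. Each decodable layer lowers its relative entropy by a multiple of $k$, up to errors that are summable. The column under the spike must therefore have started with relative entropy of order $k$ times the number of layers.

For a random vector $X$ in $\R^n$, let $D(X)$ be the relative entropy of its law with respect to the standard Gaussian measure. Let $D(X\mid Y)$ be the average of this quantity over the conditional laws of $X$ given $Y$. Matrices are treated as vectors, with the Frobenius norm. We use the standard facts
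\begin{equation}\label{chain}
D(X,Y)=D(Y)+D(X\mid Y),\qquad D(X\mid W)=D(X)+I(X;W),
\end{equation}
where $I$ is mutual information, together with $D\ge0$ and $I\ge0$. The variational formula for relative entropy, applied to linear functions and to $\enorm x^2/4$, gives
\begin{equation}\label{moments}
\enorm{\E X}^2\le2D(X),\qquad\E\enorm X^2\le4D(X)+2n.
\end{equation}
For a fixed vector $z$, a direct computation and \eqref{moments} give
\begin{equation}\label{shift}
D(X+z)=D(X)+\langle z,\E X\rangle+\tfrac12\enorm z^2\le2D(X)+\enorm z^2.
\end{equation}

We also need the geometric Brascamp--Lieb inequality of Ball and Barthe \cite{Barthe,BCCT}. Its entropy form follows from the duality of Carlen and Cordero-Erausquin \cite[Thm.~2.1]{CCE}.

\begin{lemma}[\cite{Barthe,BCCT,CCE}]\label{lem:BL}
Let $\Pi_i$ be finitely many orthogonal projections, and let $c_i\ge0$ satisfy $\sum_ic_i\Pi_i=\mathrm{Id}$. Then every random vector $Z$ satisfies $\sum_ic_iD(\Pi_iZ)\le D(Z)$, where $D(\Pi_iZ)$ is computed in the range of $\Pi_i$.
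\end{lemma}

The next lemma controls the effect of adding one layer. It does not require $X$ and $Y$ to be independent, which matters because conditioning couples the columns of $G$.

\begin{lemma}\label{lem:mix}
Let $X\in\R^m$ and $Y\in\R^{m\times n}$ be random, with $D(X,Y)<\infty$. Let $v$ be a random unit vector that takes finitely many values, is independent of $(X,Y)$, and satisfies $\E v=0$ and $\E vv^T=\mathrm{Id}/n$. If $\alpha^2+\beta^2=1$, then
$$
D(\alpha X+\beta Yv\mid v)\le D(X\mid Y)+\frac{\beta^2}nD(Y).
$$
\end{lemma}

\begin{proof}
Regard $(X,Y)$ as an $m\times(n+1)$ matrix $Z$, and let $z$ be the unit vector $(\alpha,\beta v)$. Let $\Pi$ be the projection onto the first coordinate of $\R^{n+1}$. Then
$$
\E zz^T+\beta^2\Pi+(1-\beta^2/n)(\mathrm{Id}-\Pi)=\mathrm{Id}.
$$
Right multiplication by $zz^T$, $\Pi$ or $\mathrm{Id}-\Pi$ is an orthogonal projection on $\R^{m\times(n+1)}$, and $Zzz^T$ is an isometric copy of $Zz=\alpha X+\beta Yv$. Lemma~\ref{lem:BL} therefore gives
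$$
D(\alpha X+\beta Yv\mid v)+\beta^2D(X)+(1-\beta^2/n)D(Y)\le D(X,Y).
$$
Now apply \eqref{chain} and drop the term $\beta^2D(X)$.
\end{proof}

We next choose the supports of the layers. Put
$$
p=s-1,\qquad L_0=\lfloor\tfrac12\log_2(d/s)\rfloor-2,\qquad q_l=\lfloor2^{-l-2}d/s\rfloor\quad(0\le l\le L_0).
$$
By \eqref{standing} we have $L_0\ge2$, and for $0\le l\le L_0$,
\begin{equation}\label{blocks}
2q_l\ge2^{-l-2}d/s\ge\sqrt{d/s}\ge16,\qquad n_l:=pq_l\ge2^{-l-4}d.
\end{equation}
Moreover $\sum_{l=0}^{L_0}n_l\le d/2$. Fix disjoint sets $P_0,\dots,P_{L_0}$ of column indices with $|P_l|=n_l$, and let $J$ be the set of remaining indices, so that $|J|\ge d/2$. For $l>L_0$ put $P_l=P_0$, $q_l=q_0$ and $n_l=n_0$. Let $V_l$ be the set of $p$-sparse unit vectors supported in $P_l$. We write $\one_j$ for the $j$th standard basis vector, and $G_P$ for the columns of $G$ indexed by $P$.

\begin{lemma}\label{lem:layers}
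Let $\cE$ be a set of values of $G$ with probability $\exp(-h)>0$. For $1\le l\le L$, let $0<\eta_l\le16^{-l}\eps_*$ and $\xi_l>0$, and let $\cC_l\subset V_l$ be a nonempty finite set with pairwise distances greater than $2\xi_l$. Suppose that a decoder $\Delta$ satisfies
\begin{equation}\label{decode}
\Big\|\Delta\Big(A\Big(\one_j+\sum_{i=l}^L\eta_iv_i\Big)\Big)-\one_j-\eta_lv_l\Big\|_2\le\xi_l\eta_l
\end{equation}
for all $G\in\cE$, $j\in J$, $1\le l\le L$ and $v_i\in V_i$. Then
$$
\sum_{l=1}^L\log|\cC_l|\le\frac{3h}d+\frac k{16}.
$$
\end{lemma}

\begin{proof}
Give $G$ its conditional law on $\cE$, so that $D(G)=h$. Write
$$
M=\frac{\sqrt m}\sigma A_0,\qquad Q=G+M=\frac{\sqrt m}\sigma A.
$$
Each column of $M$ has squared norm at most $\mu:=m\theta^2/\sigma^2$, and $\eps_*^2\mu\le k$. Let $\cF_l=(G_{P_0},\dots,G_{P_l})$. By \eqref{chain},
$$
\sum_{j\in J}D(G\one_j\mid\cF_L)\le D(G_J\mid\cF_L)\le h.
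$$
We may therefore fix $j\in J$ with $D(G\one_j\mid\cF_L)\le2h/d$.

For each $l$, let $u_l$ be uniform in $\cC_l$, and let $\pi_l$ be a uniform signed permutation of the coordinates in $P_l$. Take all of these independent of each other and of $G$. Put $W_l=(\pi_l,u_l)$ and $v_l=\pi_lu_l\in V_l$. As a vector indexed by $P_l$, the layer $v_l$ has mean zero and covariance $\mathrm{Id}/n_l$. For $1\le l\le L+1$ define
$$
x^{(l)}=\one_j+\sum_{i=l}^L\eta_iv_i,\qquad
w_l=\Big(1+\sum_{l\le i\le\min(L,L_0)}\eta_i^2\Big)^{1/2},
$$
and
$$
T_l=\frac{Qx^{(l)}-M\one_j}{w_l},\qquad D_l=D(T_l\mid\cF_{l-1}).
$$
Then $T_{L+1}=G\one_j$, so $D_{L+1}\le2h/d$. For $l\le L$ we have
$$
T_l=\alpha_lT_{l+1}+\beta_lQv_l,\qquad\alpha_l=\frac{w_{l+1}}{w_l},\quad\beta_l=\frac{\eta_l}{w_l}\le\eta_l,
$$
and $W_l$ is independent of $(G,T_{l+1})$. We estimate $D(T_l\mid W_l,\cF_{l-1})$ from both sides. Working downward from $l=L$, these estimates also show that all the entropies involved are finite.

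\emph{Lower estimate.} The vector $T_l$ determines $Ax^{(l)}$. By \eqref{decode}, it determines $v_l$ to within $\xi_l$, so $T_l$ and $\pi_l$ together determine $u_l$. Hence
$$
I(T_l;W_l\mid\cF_{l-1})\ge I(T_l;u_l\mid\pi_l,\cF_{l-1})=\log|\cC_l|.
$$
By \eqref{chain}, this gives
\begin{equation}\label{lower}
D(T_l\mid W_l,\cF_{l-1})\ge D_l+\log|\cC_l|.
\end{equation}

\emph{Upper estimate for $l\le L_0$.} Here $\alpha_l^2+\beta_l^2=1$. Apply Lemma~\ref{lem:mix} conditionally on $\cF_{l-1}$, with $X=T_{l+1}$ and $Y=Q_{P_l}$. Conditioning on both $Y$ and $\cF_{l-1}$ is the same as conditioning on $\cF_l$. By \eqref{shift} and \eqref{chain}, we have $D(Q_{P_l}\mid\cF_{l-1})\le2h+n_l\mu$. Using \eqref{blocks}, we obtain
\begin{equation}\label{upper1}
\begin{split}
D(T_l\mid W_l,\cF_{l-1})&\le D_{l+1}+\eta_l^2\Big(\frac{2h}{n_l}+\mu\Big)\\
&\le D_{l+1}+256^{-l}\Big(\frac{2^{l+5}h}d+k\Big).
\end{split}
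\end{equation}

\emph{Upper estimate for $l>L_0$.} Here $T_l=T_{l+1}+\eta_lQv_l$, and $\cF_l$ carries the same information as $\cF_{l-1}$. Given $\cF_{l-1}$, the shift $\eta_lQv_l$ is a function of $W_l$ with mean zero. The linear term in \eqref{shift} therefore averages to zero. Together with \eqref{moments}, this gives
\begin{equation}\label{upper2}
\begin{split}
D(T_l\mid W_l,\cF_{l-1})&=D_{l+1}+\frac{\eta_l^2}{2n_0}\,\E\|Q_{P_0}\|_F^2\\
&\le D_{l+1}+\eta_l^2\Big(\frac{4h}{n_0}+2m+\mu\Big)\\
&\le D_{l+1}+256^{-l}\Big(\frac{2^{l+5}h}d+k+2m\Big).
\end{split}
\end{equation}

Combine \eqref{lower} with \eqref{upper1} and \eqref{upper2}, and sum over $l$. The terms $D_l$ telescope, and $D_1\ge0$, so
$$
\sum_{l=1}^L\log|\cC_l|\le\frac{2h}d+\frac{32}{127}\cdot\frac hd+\frac k{255}+\frac{2m}{255}\,256^{-L_0}.
$$
Since $m\le d<4^{L_0+3}s$ and $L_0\ge2$, the last term is at most $2s/255\le2k/255$. This proves the lemma.
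\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cE$ be the event that $\Delta$ $(C,\eps)$-serves $A$. We may assume that it has probability $\exp(-h)>0$. Put $\lambda=\eps_*/\eps\ge256$. We apply Lemma~\ref{lem:layers} twice.

The first application uses many layers and coarse codes. Split $P_l$ into $p$ groups of size $q_l$, and consider the $(2q_l)^p$ vectors with exactly one nonzero entry $\pm1/\sqrt p$ in each group. Two of them within distance $1/2$ differ in at most $p/8$ groups. Thus at most $2^p(2q_l)^{p/8}$ of them lie within distance $1/2$ of a given one. Greedy selection and \eqref{blocks} give a set $\cC_l\subset V_l$ with pairwise distances greater than $1/2$ and
$$
\log|\cC_l|\ge\frac{7p}8\log(2q_l)-p\log2\ge\frac p2\log(2q_l)\ge\frac k8.
$$
Set
$$
R=25C,\qquad\eta_l=\frac{\eps_*}{16}R^{1-l},\qquad L=1+\Big\lfloor\frac{\log(\lambda/256)}{\log R}\Big\rfloor.
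$$
When $C=\infty$, this means $L=1$ and $\eta_1=\eps_*/16$. In all cases $16\eps\le\eta_l\le16^{-l}\eps_*$ for $l\le L$.

Write a signal in \eqref{decode} as $x=\one_j+\eta_lv_l+z$, and note that $\enorm x\le2$. If $C=\infty$, then $z=0$ and $x$ is $s$-sparse. Otherwise, both $\enorm z$ and $\|z\|_1/\sqrt s$ are at most $\eta_l/(R-1)\le\eta_l/(24C)$. Since $x-z$ is $s$-sparse, it follows that $t(x)\le\eta_l/(12C)$. In either case, \eqref{serve} bounds the left side of \eqref{decode} by
$$
2\eps+\frac{\eta_l}{12}+\frac{\eta_l}{24}\le\frac{\eta_l}4.
$$
Lemma~\ref{lem:layers} with $\xi_l=1/4$ now gives $Lk/8\le3h/d+k/16$. Hence
\begin{equation}\label{first}
h\ge\frac{Ldk}{48}.
\end{equation}

The second application uses a single layer and a fine code. Take $\eta_1=\eps_*/16$. The test signals are now $s$-sparse, so \eqref{decode} holds with $\xi_1=2\eps/\eta_1=32/\lambda$. By a volume comparison, the unit ball of $\R^{p-1}$ contains at least $(\lambda/64)^{p-1}$ points with pairwise distances greater than $64/\lambda$. Lifting them to the upper unit hemisphere of $\R^p$ does not decrease distances, and gives a code in $V_1$. Lemma~\ref{lem:layers} and \eqref{first} yield
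$$
(s-2)\log(\lambda/64)\le\frac{3h}d+\frac k{16}\le\frac{6h}d.
$$
Since $s-2\ge s/3$ and $\lambda/64\ge\lambda^{1/4}$, we obtain
\begin{equation}\label{second}
h\ge\frac{ds\log\lambda}{72}.
\end{equation}

Finally, let $L$ be as in the first application. For finite $C$ we have $\log\lambda/\log R\le L+2\le3L$ and $\log R\le5\log(2C)$. Thus $\log\lambda/\log(2C)\le15L$, which also holds for $C=\infty$. By \eqref{first} and \eqref{second},
$$
\Lambda(C,\lambda)\le16Ldk+ds\log\lambda\le(768+72)h=840h.\qedhere
$$
\end{proof}

\subsection{Partially Known Operators in CoSaMP}

With the usual number of measurements, it is optimal up to constants to round the unknown part of the matrix and apply Theorem~\ref{thm:HN}.

\begin{theorem}\label{thm:cosamp}
Assume \eqref{standing}, and fix $\rho\ge1$ and $2C_1\le C<\infty$. Let $A$ be given by \eqref{model}, with $\theta=2$, $\sigma\le1$ and $k\le m\le\rho k$. Suppose that $\delta_{4s}(A)\le0.05$ with probability at least $0.9$. Then for $0<\eps\le\sigma/(512\sqrt\rho)$,
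$$
c\,md\log(\sigma/\eps)\le B(C,\eps)\le K\,md\log(\sigma/\eps),
$$
where $c>0$ depends only on $\rho$ and $C$. The upper bound is attained by CoSaMP with a rounded decoding matrix. This decoder also tolerates arbitrary additive noise $e$, with an extra error of at most $C\enorm e$.
\end{theorem}

The hypothesis on $\delta_{4s}(A)$ holds for the Gaussian encoder when $m\ge Kk$. By the next lemma, it also holds when $\delta_{4s}(A_0)\le0.02$ and $\sigma$ is below an absolute constant.

\begin{lemma}\label{lem:round}
There is an absolute constant $K_0\ge1$ with the following property. Let $G$ be an $r\times d$ standard Gaussian matrix, let $0<\tau\le1$, and let $\widetilde G$ be obtained by rounding each entry to the nearest multiple of $\tau$. With probability at least $0.9$,
$$
\rnorm G{4s}\le K_0(\sqrt r+\sqrt k),\qquad\rnorm{G-\widetilde G}{4s}\le K_0\tau(\sqrt r+\sqrt k),
$$
and $\widetilde G$ belongs to a fixed set of at most $(25/\tau)^{rd}$ matrices.
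\end{lemma}

\begin{proof}
Each of $G$ and $(G-\widetilde G)/\tau$ has independent symmetric entries with bounded subgaussian norm. An $r\times4s$ matrix of this kind has norm at most $K(\sqrt r+\sqrt{4s}+u)$, except with probability $2\exp(-u^2)$ \cite[Thm.~4.4.5]{Ver}. Take $u^2=5k$ and a union bound over the $\binom d{4s}\le\exp(4k)$ supports. Both norm bounds then hold, except with probability $4\exp(-k)<0.01$.

By Markov's inequality, $\|G\|_F\le5\sqrt{rd}$ with probability at least $0.96$. On this event, the unit cube centered at the integer point $\widetilde G/\tau$ lies in the ball of radius $6\sqrt{rd}/\tau$ about the origin. That ball has volume at most $(25/\tau)^{rd}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cosamp}]
Here $\eps_*\ge\sigma/(2\sqrt\rho)$. Thus $\lambda=\eps_*/\eps$ satisfies $\lambda\ge256$ and $\sigma/\eps\le2\sqrt\rho\,\lambda$. Corollary~\ref{cor:bits} gives
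$$
B(C,\eps)\ge\frac{md\log\lambda}{840\rho\log(2C)},
$$
which implies the lower bound.

For the upper bound, apply Lemma~\ref{lem:round} with $r=m$ and $\tau=\eps/(2K_0C_1\sigma)$. Put $\Phi=A_0+\sigma\widetilde G/\sqrt m$. With probability at least $0.8$, the conclusions of the lemma hold and $\delta_{4s}(A)\le0.05$. Then $\rnorm{A-\Phi}{4s}\le\eps/C_1\le1/512$, so $\delta_{4s}(\Phi)\le0.1$. Theorem~\ref{thm:HN} gives the required error bound, including the noise term. There are at most $(25/\tau)^{md}$ possible matrices $\Phi$.
\end{proof}

\subsection{Partially Known Operators with Discarded Rows}

If a large $C$ is acceptable, the decoder does better to store fewer rows, each with higher precision. For the Gaussian encoder, this matches all three terms of the lower bound.

\begin{theorem}\label{thm:bits}
There are absolute constants $C_0\ge2$ and $K$ with the following property. Assume \eqref{standing}, and let $A=G/\sqrt m$. If $C_0\le C\le\infty$, $0<\eps\le1/256$ and $m\ge K(s+k/\log C)$, then
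$$
\frac{\Lambda(C,1/\eps)}{840}\le B(C,\eps)\le K\Lambda(C,1/\eps).
$$
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:bits} with $\theta=0$. For the upper bound, put $r=4s+\lceil18k/\log C\rceil\le m$. Let $H$ consist of the first $r$ rows of $G$, divided by $\sqrt r$. The decoder can compute $Hx$ from $Ax$.

For $r\ge n\ge2$, the least singular value of an $r\times n$ standard Gaussian matrix is at most $u$ with probability at most
$$
\Big(\frac{\mathrm e\,u\sqrt r}{r-n+1}\Big)^{r-n+1};
$$
see \cite{CD} or \cite[Prop.~A.3]{HMT}. Take $n=2s$ and $u=a\sqrt r$, where $a=\exp(-8k/r)/(2\mathrm e)$. Since $r-n+1\ge r/2$, this probability is at most $\exp(-4k)$. There are at most $\exp(3k)$ supports of size $2s$. Hence, with probability at least $0.99$,
\begin{equation}\label{smin}
\enorm{Hz}\ge a\enorm z\qquad\text{for all $2s$-sparse }z.
\end{equation}

Put $\kappa=4\mathrm eK_0\exp(9k/r)$, so that $K_0(1+\sqrt{k/r})\le a\kappa$. Apply Lemma~\ref{lem:round} to $\sqrt rH$ with $\tau=\eps/(4\kappa)$, and let $\Phi$ be the rounded matrix divided by $\sqrt r$. With probability at least $0.89$, both \eqref{smin} and the conclusions of the lemma hold. In that case
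$$
\rnorm Hs\le a\kappa,\qquad\rnorm{H-\Phi}{2s}\le a\eps/4.
$$
In particular, $\enorm{\Phi z}\ge a\enorm z/2$ for all $2s$-sparse $z$.

Let $x^\sharp$ minimize $\enorm{\Phi z-Hx}$ over $s$-sparse $z$, with ties broken by a fixed ordering of the supports. Comparing $x^\sharp$ with $x_s$ and using \eqref{tail}, we find
$$
\frac a2\enorm{x^\sharp-x_s}\le2\enorm{\Phi x_s-Hx}\le\frac{a\eps}2\enorm x+2a\kappa\,t(x).
$$
Therefore $\enorm{x^\sharp-x}\le\eps\enorm x+(1+4\kappa)t(x)$. For finite $C$, the choice of $r$ gives $\kappa\le4\mathrm eK_0\sqrt C$, so $1+4\kappa\le C$ once $C_0$ is large enough. For $C=\infty$ no bound on $\kappa$ is needed.

The decoder is determined by $\Phi$. The logarithm of the number of possible matrices $\Phi$ is at most
$$
rd\log(25/\tau)=9dk+rd\log(400\,\mathrm eK_0/\eps)\le K\Lambda(C,1/\eps).\qedhere
$$
\end{proof}

\section{Discussion}

Consider a nominal restricted isometry with $m$ of order $k$, subject to small Gaussian errors of relative size $\sigma$, and fix $C$. Theorem~\ref{thm:HN} gives relative error $O(\sigma)$. By Theorem~\ref{thm:main}, no decoder reduces this to a small multiple of $\sigma$, except on a set of perturbations of probability $\exp(-\Omega(md))$. The linear dependence on the mismatch is thus forced by nearly every perturbation, and $o(md)$ bits of calibration data cannot remove it. Herman and Needell require the tail of the signal to be small relative to its head. This restriction does not avoid the lower bound, since all our test signals satisfy $t(x)\le\enorm{x_s}/100$.

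There is room for improvement when signals are exactly sparse and measurements are noiseless. Let $A$ be Gaussian with $m$ a large fixed multiple of $k$, and allow $b$ bits per entry on average, where $b$ exceeds a large constant. By \eqref{law}, the best relative error is $2^{-\Theta(b)}$ for fixed $C\ge C_0$, but it is $(s/d)^{\Theta(b)}$ for $C=\infty$. Our decoder in the second case uses exhaustive search. The gain is lost if the decoder must withstand additive noise. Indeed, suppose that
\begin{equation}\label{noisy}
\enorm{\Delta(Ax+e)-x}\le\eps\enorm x+C\enorm e
\end{equation}
for all $s$-sparse $x$ and all $e$. If $\rnorm As\le2$, then \eqref{tail} shows that $\Delta$ $(2C+1,\eps)$-serves $A$, so Theorem~\ref{thm:main} applies.

The factor $\log(1/\eps)$ depends on the encoder having a continuous law, since $md$ bits describe a sign matrix exactly. It does not depend on exact Gaussianity. Suppose that the entries of $G$ are independent, with densities at most $\gamma$ times the standard Gaussian density. Then the probability bound in Theorem~\ref{thm:main} grows by a factor of at most $\gamma^{md}$. For fixed $C$ and $\gamma$, and $m$ of order $k$, the lower bound keeps its order once $\eps/\eps_*$ is small enough.

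One case remains open. Theorem~\ref{thm:bits} covers any oversampling with $m\le d$, but under the noisy guarantee \eqref{noisy} we have matching bounds only when $m$ is of order $k$. For much larger $m$ our lower bound still holds. However, the decoder can no longer discard most rows, because the noise could be concentrated on those it keeps. We do not know the order of the number of bits needed in that case.

\end{document}
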